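\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the smallest posterior radius in Bayesian wavelet thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact constant in the posterior rate of convergence over
Besov balls in the white noise model. A one-dimensional variational
problem defines a squared radius that no prior can improve, and that no
levelwise empirical Bayes method can improve either. One empirical Bayes
spike-and-slab posterior attains it on all Besov balls simultaneously,
for $0<p,q\le\infty$. For $p\le q$ it is also attained by a prior drawn
at random before the data are seen. The optimal squared radius is
asymptotically larger than the minimax risk and at most twice that risk.
It is less than twice that risk if $p\le2$ or $q>2$.
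\end{abstract}

\section{Introduction}

A posterior distribution converges at rate $\epsilon_n$ if, for some
constant $M$,
\[
\Pi_n(\|\beta-\beta^0\|_2^2>M\epsilon_n^2\mid X)\to0
\]
in probability under the true parameter $\beta^0$. The general theory of
\citet{ggv} obtains such statements from tests and prior mass bounds. It
gives the order of the posterior radius but not the smallest possible $M$.

For point estimators the corresponding constant is known. \citet{pinsker}
found it for ellipsoids. \citet{dj98} reduced the problem for Besov balls
to one-dimensional Bayes problems for the wavelet coefficients, and
\citet{zhang} constructed one estimator that is asymptotically minimax on
every Besov ball.

Spike-and-slab priors on wavelet coefficients were studied by \citet{ass}
and \citet{aaa}. For these priors and a ball in $B^s_{p,q}$, \citet{lian}
obtained posterior convergence with an unspecified $M$ and squared rate
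$(\log n)^2n^{-2s/(2s+1)}$ for $p\ge2$, or
$(\log n)^2n^{-(2s+1-2/p)/(2s+2-2/p)}$ for $1\le p<2$. With other priors,
\citet{hrs} and \citet{gz} reached the minimax order $n^{-2s/(2s+1)}$
adaptively on parts of the Besov scale, and \citet{gvz} did so on the
whole scale. \citet{ace} treat other losses up to logarithmic factors.
These results leave $M$ undetermined. Sharp posterior constants have been
studied for very sparse normal means \citep{song}, but the dominant levels
of a Besov ball are not in that regime.

In this paper we identify the optimal radius for every Besov ball. The
lower bound covers all priors, including those that depend on $n$ and on
the ball. It also covers all empirical Bayes methods that fit one prior to
each resolution level, as in \citet{js}. The upper bound is attained by a
method of the second kind that uses no knowledge of the ball. A draw from
a correctly specified posterior has twice the Bayes risk (see
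\citealp{donoho}), which suggests that the optimal squared radius is twice
the minimax risk. We show that it is smaller, in particular for all $p<2$.

Several ideas are borrowed. The reduction to moment-constrained scalar
problems follows \citet{dj98}. Comparison with an oracle that knows the
empirical distribution of each level, and the use of a default rule on
sparse levels, follow \citet{dj95} and \citet{zhang}. Hyperparameters have
often been chosen by the risk estimate of \citet{stein}, for example by
\citet{xkb}; we apply it to the risk of a posterior draw. That a tuning
which suits point estimators may not suit the posterior was shown for
sparse vectors by \citet{cm}.

Section~\ref{sec:main} contains the model, the results and their proofs.
Section~\ref{sec:disc} lists what remains open.

\section{Main result}\label{sec:main}

In an orthonormal wavelet basis, the white noise model
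$dX(t)=f(t)dt+n^{-1/2}dW(t)$ on $[0,1]$ becomes
\[
X_{jk}=\beta^0_{jk}+z_{jk}/\sqrt n,\qquad j\ge0,\quad 0\le k<2^j,
\]
with independent standard normal $z_{jk}$. We omit the scaling
coefficient, which affects squared errors only by $O(1/n)$. A Besov ball
is a set
\[
\Theta=\Big\{\beta:\big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p
\big)_{j\ge0}\big\|_q\le B\Big\}
\]
with $0<p,q\le\infty$, $s>\max(0,1/p-1/2)$ and $B>0$. From now on
$\epsilon_n^2=n^{-2s/(2s+1)}$. We often use the standardized variables
\[
Y=\sqrt nX,\qquad \theta=\sqrt n\beta^0,\qquad a=\sqrt n\beta .
\]

We first define the radius. Let $\phi$ be the standard normal density, and
let $\mathcal M$ be the set of nonzero measures $\pi$ on $\mathbb R$ for
which $\pi*\phi$ is everywhere finite. For $\pi\in\mathcal M$ the
posterior $\pi(da|y)\propto\phi(y-a)\pi(da)$ is an exponential family in
$y$. Thus it is stochastically increasing in $y$, and its mean and
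variance satisfy $\mu_\pi'(y)=v_\pi(y)$. For $z\sim N(0,1)$ and a
probability measure $\nu$, put
\[
r(\pi,t)=E\int(a-t)^2\,\pi(da|t+z),\qquad
r(\pi,\nu)=\int r(\pi,t)\,\nu(dt),
\]
\[
S(\nu)=\inf_{\pi\in\mathcal M}r(\pi,\nu).
\]
Let $b(\nu)=E(\mu_\nu(y)-t)^2$ be the Bayes risk, where $t\sim\nu$ and
$y=t+z$. Conditioning on $y$ gives
\begin{equation}\label{decomp}
r(\pi,\nu)=b(\nu)+E\int(a-\mu_\nu(y))^2\,\pi(da|y).
\end{equation}
In particular $b(\nu)\le S(\nu)\le r(\nu,\nu)=2b(\nu)\le2$.

Write $|\nu|_p$ for the $L^p$ norm of a variable with law $\nu$. Call a
sequence of probability measures $(\nu_j)_{j\ge0}$ \emph{feasible} if
\[
\big\|\big(2^{j(s+1/2)}|\nu_j|_p\big)_{j\ge0}\big\|_q\le B\sqrt n .
\]
Let $G_j$ be the empirical distribution of $(\theta_{jk})_k$. Then
$\beta^0\in\Theta$ exactly when $(G_j)$ is feasible. Define
\begin{equation}\label{rho}
\rho_n(\beta^0)=\frac1n\sum_j2^jS(G_j),\qquad
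\rho_n(\Theta)=\sup_{(\nu_j)\ \mathrm{feasible}}\frac1n\sum_j2^jS(\nu_j).
\end{equation}

Next we define the posterior. For $l\ge1$ let
\[
\sigma_l=(1-4^{-l})\delta_0+4^{-l}\gamma,
\]
where $\gamma$ has density $e^{-|a|}/2$. For $m\ge3$ let $\mathcal P_m$
consist of the probability measures
\[
\sum_iw_i\delta_{a_i}
+e^{A-|a|}\big(w_+1_{\{a>A\}}+w_-1_{\{a<-A\}}\big)da .
\]
Here $A\in\{1,\dots,m\}$, the atoms $a_i$ lie in $[-A,A]$ and include
$0$, all weights are positive, and all atoms and weights are fractions
with denominator at most $m$. There are at most $m$ atoms, so
$\log|\mathcal P_m|=O(m\log m)$. The candidate priors at level $j$ are
\[
\mathcal C_j=\mathcal P_{3+\lfloor\sqrt j\rfloor}
\cup\{\sigma_1,\dots,\sigma_{j+1}\},\qquad |\mathcal C_j|=2^{o(j)}.
\]
Put $e_j=2^{3j/4}$ and
\begin{equation}\label{U}
U_j(\pi)=\sum_k\big\{(\mu_\pi(Y_{jk})-Y_{jk})^2+3v_\pi(Y_{jk})-1\big\}.
\end{equation}
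Let $\hat\pi_j$ minimize $U_j(\pi)+3e_j1_{\{\pi\ne\sigma_{j+1}\}}$ over
$\mathcal C_j$, with ties broken in a fixed order. Under the empirical
Bayes posterior $\hat\Pi_n(\cdot|X)$, the variables $\sqrt n\beta_{jk}$
are independent with laws $\hat\pi_j(\cdot|Y_{jk})$. This construction
does not involve $s,p,q$ or $B$.

\begin{theorem}\label{upper}
For every Besov ball $\Theta$ and every $\eta>0$,
\[
\sup_{\beta^0\in\Theta}E\,\hat\Pi_n\Big(
\big|\,\|\beta-\beta^0\|_2^2-\rho_n(\beta^0)\big|>\eta\epsilon_n^2
\Bigm|X\Big)\to0 .
\]
Moreover $\rho_n(\Theta)\asymp\epsilon_n^2$. Consequently, for every
$M>1$, the posterior $\Pi_n=\hat\Pi_n$ satisfies
\begin{equation}\label{contract}
\sup_{\beta^0\in\Theta}E\,\Pi_n\big(\|\beta-\beta^0\|_2^2>
M\rho_n(\Theta)\bigm|X\big)\to0 .
\end{equation}
\end{theorem}

Remark: Theorem~\ref{lower} below shows that (\ref{contract}) is
impossible for $M<1$. With the coefficient $2$ in place of $3$, (\ref{U})
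would be Stein's estimate of the risk of the posterior mean. The
additional $v_\pi$ accounts for the spread of the posterior.

\medskip
\textbf{Proof of Theorem~\ref{upper}.} Constants $C$ may depend on
$\Theta$ but not on $n$ or $\beta^0$, and all estimates are uniform in
$\beta^0\in\Theta$. We use two facts about the scalar problem, which are
proved in the three lemmas that follow.

(I) For $\pi\in\mathcal C_j$ we have
$\sup_y\int(a-y)^4\pi(da|y)\le C(j+1)^2$. For all $l\ge1$ and all $t$ we
have $r(\sigma_l,t)\le C\{4^{-l}+l\min(t^2,1)\}$.

(II) $S$ is weakly continuous, and
$S_m(\nu):=\min_{\pi\in\mathcal P_m}r(\pi,\nu)$ converges to $S(\nu)$
uniformly on each set $\{|\nu|_p\le\tau\}$.

Let $J=\lfloor\log_2n/(2s+1)\rfloor$ and $N=2^J\asymp n\epsilon_n^2$. A
feasible sequence satisfies $|\nu_j|_p\le C2^{-(j-J)(s+1/2)}$. Put
$p'=\min(p,2)$ and $\kappa=p'(s+1/2)-1>0$. Since
$\int\min(t^2,1)\,d\nu\le|\nu|_p^{p'}$, fact (I) gives
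\begin{equation}\label{level}
2^jr(\sigma_l,\nu_j)\le C\big(2^j4^{-l}+lN2^{-\kappa(j-J)}\big).
\end{equation}
Take $l_j=\max(1,j-J)$. Using (\ref{level}) for $j>J$, and
$r(\sigma_1,\cdot)\le C$ for $j\le J$, we obtain for all feasible
sequences
\begin{equation}\label{tail}
\sum_{|j-J|>K}2^jS(\nu_j)\le\sum_{|j-J|>K}2^jr(\sigma_{l_j},\nu_j)
\le\zeta_KN,
\end{equation}
where $\zeta_K$ does not depend on $n$ and tends to $0$ as $K\to\infty$.
Since $S\le2$, this gives $n\rho_n(\Theta)\le CN$. For the reverse bound,
take $\nu_J$ uniform on $\{-B,B\}$ and $\nu_j=\delta_0$ otherwise, and use
$S\ge b$.

Given $Y$, draw $a^\pi_{jk}\sim\pi(\cdot|Y_{jk})$ independently for all
$j,k$ and $\pi\in\mathcal C_j$. Set
$L_j(\pi)=\sum_k(a^\pi_{jk}-\theta_{jk})^2$. Then $\sum_jL_j(\hat\pi_j)$
has the posterior law of $n\|\beta-\beta^0\|_2^2$. By Stein's identity,
$L_j(\pi)$ and $U_j(\pi)$ have the same expectation
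\[
\bar r_j(\pi)=2^jr(\pi,G_j).
\]
By (I), each is a sum of $2^j$ independent terms with variance at most
$C(j+1)^2$. Let $\Omega$ be the event that both are within $e_j$ of
$\bar r_j(\pi)$ for all $j\ge J/2$ and all $\pi\in\mathcal C_j$.
Chebyshev's inequality gives
\[
P(\Omega^c)\le C\sum_{j\ge J/2}|\mathcal C_j|(j+1)^22^{-j/2}\to0 .
\]

Case 1: $j<J/2$. By (I), $EL_j(\hat\pi_j)\le C(j+1)2^j$. These levels
contribute $o_P(N)$.

Case 2: $j>6J/5$. On $\Omega$, if $\hat\pi_j\ne\sigma_{j+1}$ then
\[
L_j(\hat\pi_j)\le U_j(\hat\pi_j)+2e_j\le U_j(\sigma_{j+1})-e_j
\le\bar r_j(\sigma_{j+1}).
\]
So $L_j(\hat\pi_j)\le L_j(\sigma_{j+1})+\bar r_j(\sigma_{j+1})$ on
$\Omega$, whichever prior is selected. By (\ref{level}), the sum of these
bounds has expectation at most
\[
C\sum_{j>6J/5}\big(2^{-j}+jN2^{-\kappa(j-J)}\big)=o(N).
\]

Case 3: $J/2\le j\le6J/5$. On $\Omega$ the definition of $\hat\pi_j$ gives
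\[
\big|L_j(\hat\pi_j)-\min_{\mathcal C_j}\bar r_j\big|\le6e_j,
\]
and these errors sum to $O(N^{9/10})$. The differences
$\min_{\mathcal C_j}\bar r_j-2^jS(G_j)$ are nonnegative. For fixed $K$,
their sum over $|j-J|\le K$ is $o(N)$ by (II). Their sum over the other
levels is at most $\zeta_KN$ by (\ref{tail}), because
$\sigma_{l_j}\in\mathcal C_j$. As $K$ is arbitrary, the total is $o(N)$.

By (\ref{tail}), the levels of Cases 1 and 2 contribute $o(N)$ to
$n\rho_n(\beta^0)$. Therefore
$\sum_jL_j(\hat\pi_j)=n\rho_n(\beta^0)+o_P(N)$. $\quad\Box$

\medskip
For $A\ge0$ and $w>0$, say that a probability measure is \emph{of type}
$(A,w)$ if it has density $w_\pm e^{A-|a|}$ on $\{\pm a>A\}$, with
$w_\pm\ge w$. It may be arbitrary on $[-A,A]$.

\begin{lemma}\label{moments}
If $\pi$ is of type $(A,w)$, then
\[
\sup_y\int(a-y)^4\pi(da|y)\le C\big(1+A^2+\log(1/w)\big)^2 .
\]
Furthermore, (I) holds.
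\end{lemma}

\textbf{Proof.} By reflection we may take $y\ge0$. Integration over
$[y+A,y+A+1]$ gives $(\pi*\phi)(y)\ge we^{-y-1}\phi(A+1)$. Also
$\pi([x,\infty))\le e^{A-x}$ for all $x$. Hence, for $u\ge0$,
\[
\pi(u\le|a-y|\le u+1\,|\,y)\le w^{-1}e^{A+2+(A+1)^2/2}\,e^{u-u^2/2}.
\]
Summing over integers $u$ larger than a suitable multiple of
$(1+A^2+\log(1/w))^{1/2}$ gives the moment bound.

Members of $\mathcal P_m$ are of type $(A,1/m)$ with $A\le m$, and
$\sigma_l$ is of type $(0,4^{-l}/2)$. This proves the first part of (I).
It also gives $r(\sigma_l,t)\le Cl$, which is the second part for
$|t|>1/2$. For $|t|\le1/2$ use
\[
\int a^2\sigma_l(da|y)\le\tfrac43\,4^{-l}\int a^2
\frac{\phi(y-a)}{\phi(y)}\,\gamma(da).
\]
When $y=t+z$ the ratio has expectation $e^{at}\le e^{|a|/2}$. Thus
$r(\sigma_l,t)\le2t^2+C4^{-l}$. $\quad\Box$

\medskip
The next lemma assumes no moments of $\nu$. This is needed when $p<2$.

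\begin{lemma}\label{approx}
For every probability measure $\nu$, $S_m(\nu)$ decreases to $S(\nu)$.
\end{lemma}

\textbf{Proof.} The sets $\mathcal P_m$ increase. Fix $\pi\in\mathcal M$
with $r(\pi,\nu)<\infty$, and write $D_\pi(y)=\int(a-y)^2\pi(da|y)$. Then
$ED_\pi(t+z)<\infty$ for $t\sim\nu$. By dominated convergence,
$r(\pi',\nu)\to r(\pi,\nu)$ along any sequence of priors $\pi'$ whose
first two posterior moments converge pointwise to those of $\pi$ and for
which
\begin{equation}\label{dom}
D_{\pi'}\le C(1+D_\pi).
\end{equation}

We first replace the right tail of $\pi$. Given $x$, choose $y_0\ge x$
with $D_\pi(y_0)\le1+\inf_{y\ge x}D_\pi(y)$, and put
$h=(1+D_\pi(y_0))^{1/2}$. Let $\pi_1$ be the restriction of $\pi$ to
$(-\infty,y_0+2h]$. By Chebyshev's inequality and stochastic monotonicity,
this half-line has $\pi(\cdot|y)$-mass at least $3/4$ for all $y\le y_0$.
Let $\pi_2$ have density $ce^{-a}$ on $(y_0+3h,\infty)$. Choose $c$ so
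that the odds $(\pi_2*\phi)/(\pi_1*\phi)$ equal $h^{-2}$ at $y_0$, and set
$\pi'=\pi_1+\pi_2$.

The logarithm of the odds has derivative $\mu_{\pi_2}-\mu_{\pi_1}\ge h$.
Since $\pi_2(\cdot|y)$ is $N(y-1,1)$ conditioned to exceed $y_0+3h$,
\[
D_{\pi_2}(y)\le C\{1+(y_0+3h-y)_+^2\}.
\]
Put $u=|y-y_0|$. For $y\le y_0$ it follows that
\[
D_{\pi'}(y)\le\tfrac43D_\pi(y)+Ch^{-2}e^{-hu}(h+u)^2
\le\tfrac43D_\pi(y)+Ce^{-u}(1+u)^2 .
\]
For $y\ge y_0$, stochastic monotonicity gives
\[
\int(a-y_0)^2\pi_1(da|y)\le4h^2+\int(a-y_0)_-^2\,\pi_1(da|y_0)\le6h^2,
\]
and therefore
\[
D_{\pi'}(y)\le C\min(1,h^2e^{-hu})(h+u)^2+Ch^2\le Ch^2\le C(2+D_\pi(y)).
\]
So (\ref{dom}) holds with an absolute constant. Now let $x\to\infty$ with
$y$ fixed. The truncation point tends to infinity. The contribution of
$\pi_2$ to the posterior integral of $1+(a-y)^2$ is at most
$Ce^{-u}(1+u)^2\to0$. Hence $r(\pi',\nu)\to r(\pi,\nu)$.

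Apply the reflected construction to $\pi'$ and normalize the resulting
finite measure. This gives a prior of type $(A,w)$, for some integer
$A\ge1$ and some $w>0$, with risk arbitrarily close to $r(\pi,\nu)$.
Finally, approximate its part on $[-A,A]$ weakly by measures with finitely
many rational atoms, including $0$, and rational weights. Approximate
$w_\pm$ by rationals, keeping the total mass equal to one. These priors
belong to $\bigcup_m\mathcal P_m$, and their posterior moments converge
pointwise. They are eventually of type $(A,w/2)$, so Lemma~\ref{moments}
supplies the domination. $\quad\Box$

\medskip
Define $r^T$ and $S^T$ in the same way as $r$ and $S$, but with the
bounded loss $\ell_T(a-t)=\min\{(a-t)^2,T^2\}$.

\begin{lemma}\label{cont}
If $\nu_k\to\nu$ weakly and $T_k\to\infty$, then $S^{T_k}(\nu_k)$ and
$S(\nu_k)$ both converge to $S(\nu)$. The infimum defining $S(\nu)$ is
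attained, and (II) holds.
\end{lemma}

\textbf{Proof.} For $\pi\in\mathcal P_m$ the function $r(\pi,\cdot)$ is
bounded and continuous. So $S_m$ is weakly continuous, and $S$ is upper
semicontinuous by Lemma~\ref{approx}. As $S^T\le S$, both the convergence
and the attainment will follow if we find $\pi\in\mathcal M$ with
\begin{equation}\label{lsc}
r(\pi,\nu)\le\liminf_kS^{T_k}(\nu_k).
\end{equation}

Pass to a subsequence that realizes the lower limit. Choose $\pi_k$ with
$r^{T_k}(\pi_k,\nu_k)\le S^{T_k}(\nu_k)+1/k\le3$, and choose $A$ with
$\nu_k([-A,A])\ge1/2$ for all $k$. For any $y$ and any $x>A$, stochastic
monotonicity gives
\[
3\ge\tfrac12P(z\ge y+A)\,\min(x-A,T_k)^2\,\pi_k(a>x\,|\,y).
\]
Together with the reflected bound, this shows that the sequence
$\pi_k(\cdot|y)$ is tight for each $y$.

Along a further subsequence, $\pi_k(\cdot|0)$ converges weakly to some
$Q$. We have $\pi_k(da|y)=c_k(y)e^{ay}\pi_k(da|0)$, and $c_k(y)$ is
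bounded in $k$. Testing against continuous functions with compact support
shows that every weak limit point of $\pi_k(\cdot|y)$ is a multiple of
$e^{ay}Q(da)$. By tightness it is a probability measure. Hence
$\pi(da)=e^{a^2/2}Q(da)$ belongs to $\mathcal M$, and
$\pi_k(\cdot|y)\to\pi(\cdot|y)$ for every $y$.

For fixed $T$, the functions $r^T(\pi_k,\cdot)$ converge pointwise to
$r^T(\pi,\cdot)$. They are bounded by $T^2$ and have Lipschitz constant at
most $2T+T^2$. Thus $r^T(\pi_k,\nu_k)\to r^T(\pi,\nu)$, and letting
$T\to\infty$ proves (\ref{lsc}).

Since $\{|\nu|_p\le\tau\}$ is weakly compact, (II) follows from Dini's
theorem. $\quad\Box$

\medskip
We now show that the radius is optimal. Some restriction on data-dependent
priors is necessary, since a point mass at an estimator would otherwise
count as a posterior.

\begin{theorem}\label{lower}
Let $\Theta$ be a Besov ball. Let $\Pi_n(\cdot|X)$ be either

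(i) the posterior of an arbitrary prior on $\ell_2$, which may depend on
$n$, on $\Theta$ and on a randomization independent of the data, or

(ii) a law under which the $\sqrt n\beta_{jk}$ are independent with
distributions $\tilde\pi_j(\cdot|Y_{jk})$, where
$\tilde\pi_j\in\mathcal M$ is any measurable function of all the data.

Then for every $M<1$,
\[
\liminf_n\sup_{\beta^0\in\Theta}E\,\Pi_n\big(\|\beta-\beta^0\|_2^2>
M\rho_n(\Theta)\bigm|X\big)>0 .
\]
\end{theorem}

\textbf{Proof.} Suppose that (\ref{contract}) holds along a subsequence.
For each $n$ take a feasible sequence with
$\sum_j2^jS(\nu_j)\ge n\rho_n(\Theta)-1$. Fix $\eta>0$, and choose $K$
with $\zeta_K\le\eta$. Along a further subsequence,
\begin{equation}\label{phase}
B\sqrt n\,2^{-J(s+1/2)}\to c>0,
\end{equation}
$n\rho_n(\Theta)/N\to\rho>0$, and $\nu_{J+i}\to\omega_i$ weakly for
$|i|\le K$. We select the subsequence defining $c$ and $\rho$ first, so
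that they do not depend on $\eta$. Lower semicontinuity of $|\cdot|_p$,
(\ref{tail}) and Lemma~\ref{cont} give
\[
\big\|\big(2^{i(s+1/2)}|\omega_i|_p\big)_{|i|\le K}\big\|_q\le c,\qquad
\sum_{|i|\le K}2^iS(\omega_i)\ge\rho-\eta .
\]
Clip each $\omega_i$ to a large interval and contract it slightly towards
$0$. By Lemma~\ref{cont}, we may then assume that the $\omega_i$ have
compact support, that the first inequality is strict, and that
\[
\sum_{|i|\le K}2^iS^T(\omega_i)\ge\rho-2\eta
\]
for some finite $T$.

Draw $\theta_{J+i,k}\sim\omega_i$ independently for $|i|\le K$, and set
the other coordinates to zero. By the law of large numbers,
$P(\beta^0\in\Theta)\to1$. Let $a$ be a standardized posterior draw, and
put
\[
\Lambda=\sum_{|j-J|\le K}\sum_k\ell_T(a_{jk}-\theta_{jk}).
\]
We have $\Lambda\le2^{K+1}T^2N$ and $\Lambda\le\|a-\theta\|_2^2$. So
(\ref{contract}) implies $E\Lambda\le(M\rho+o(1))N$. We claim that
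\begin{equation}\label{claim}
E\Lambda\ge N\sum_{|i|\le K}2^iS^T(\omega_i)-o(N).
\end{equation}
This gives $M\rho\ge\rho-2\eta$, a contradiction for small $\eta$. To
prove the claim, fix a level $j=J+i$.

Case (i). Fix $k$. Let $\pi^*$ be the posterior law of $a_{jk}$ given all
observations except $Y_{jk}$. The likelihood factorizes, so the posterior
law of $a_{jk}$ given all observations is $\pi^*(\cdot|Y_{jk})$. This is
true whatever dependence the prior has. The true coordinates were drawn
independently, so $\pi^*$ is independent of $(\theta_{jk},Y_{jk})$. Hence
\[
E\,\ell_T(a_{jk}-\theta_{jk})=E\,r^T(\pi^*,\omega_i)\ge S^T(\omega_i),
\]
and (\ref{claim}) follows by summation.

Case (ii). For every $\pi\in\mathcal M$,
\[
\int\ell_T(a-t)\,\pi(da|y)=T^2+\int\ell_T'(u-t)\,\pi(a>u\,|\,y)\,du .
\]
The function $y\mapsto\pi(a>u|y)$ is continuous and nondecreasing, with
values in $[0,1]$. It is therefore a mixture of the indicators
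$1_{\{y>x\}}$, $x\in[-\infty,\infty]$. It follows that
\begin{align*}
&\sup_{\pi\in\mathcal M}\Big|2^{-j}\sum_k\int\ell_T(a-\theta_{jk})\,
\pi(da|Y_{jk})-r^T(\pi,\omega_i)\Big|\\
&\quad\le\int\sup_x\Big|2^{-j}\sum_k\ell_T'(u-\theta_{jk})1_{\{Y_{jk}>x\}}
-E\,\ell_T'(u-\theta_{j0})1_{\{Y_{j0}>x\}}\Big|\,du .
\end{align*}
The integrand is at most $4T$ and vanishes for $u$ outside a fixed bounded
interval. For each $u$ it tends to zero in probability, by the
Glivenko--Cantelli theorem for weighted distribution functions. So the
right side tends to zero in expectation. Taking $\pi=\tilde\pi_j$ gives
(\ref{claim}). $\quad\Box$

\medskip
When $p\le q$, the bound is attained without using the data to choose the
prior. This range includes all balls in $B^s_{p,p}$ and $B^s_{p,\infty}$.

\begin{theorem}\label{random}
Let $\Theta$ be a Besov ball with $p\le q$. There are finitely supported
distributions $Q_{nj}$ on $\bigcup_m\mathcal P_m\cup\{\sigma_l:l\ge1\}$
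with the following property. Draw $\pi_{jk}\sim Q_{nj}$, independently of
each other and of the data, and then hold them fixed. The posterior of the
product prior $\sqrt n\beta_{jk}\sim\pi_{jk}$ satisfies (\ref{contract})
for every $M>1$, where the expectation includes this draw.
\end{theorem}

\textbf{Proof.} Fix $\eta>0$, and choose $K$ with $\zeta_K\le\eta^2$. By
(II) there is an $m$, independent of $n$, such that every feasible
sequence satisfies
\[
\sum_{|j-J|\le K}2^jS_m(\nu_j)\le n\rho_n(\Theta)+\eta N .
\]
The feasible vectors $(\nu_j)_{|j-J|\le K}$ form a weakly compact set. For
$q<\infty$ this set is convex because $\nu\mapsto|\nu|_p^p$ is affine and
$q/p\ge1$. For $q=\infty$ it is a product of convex sets. For
distributions $Q_j$ on $\mathcal P_m$, the function
\[
\sum_{|j-J|\le K}2^j\sum_{\pi\in\mathcal P_m}Q_j(\pi)\,r(\pi,\nu_j)
\]
is continuous and affine in each of $(Q_j)$ and $(\nu_j)$. By the minimax
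theorem, some choice $(Q_{nj})$ makes it at most $n\rho_n(\Theta)+\eta N$
for all feasible $(\nu_j)$. On the other levels take
$\pi_{jk}=\sigma_{l_j}$. The expected number of nonzero coefficients under
the prior is finite, so the prior is carried by $\ell_2$.

Let $\beta^0\in\Theta$. The standardized loss of a posterior draw on the
levels $|j-J|\le K$ is a sum of $O(N)$ independent terms with bounded
variances. Its mean is at most $n\rho_n(\Theta)+\eta N$. By (\ref{tail}),
the loss on the other levels has mean at most $\eta^2N$. The inequalities
of Chebyshev and Markov show that the total exceeds
$n\rho_n(\Theta)+3\eta N$ with probability at most $\eta+o(1)$, uniformly
on $\Theta$. It remains to let $\eta$ decrease to zero slowly with $n$.
$\quad\Box$

\medskip
Finally we compare the optimal radius with the minimax risk
\[
R_n=\inf_{\hat\beta}\sup_{\beta^0\in\Theta}E\|\hat\beta-\beta^0\|_2^2 .
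\]
We use the known fact that, for every Besov ball,
\begin{equation}\label{ideal}
nR_n=(1+o(1))\sup_{\beta^0\in\Theta}\sum_j2^jb(G_j)\asymp N .
\end{equation}
See \citet[(3.10), (3.11) and Theorem 7.3]{zhang}; the case $p\le q$ is
due to \citet{dj98}.

\begin{corollary}\label{compare}
For every Besov ball,
\[
1<\liminf_n\rho_n(\Theta)/R_n\le\limsup_n\rho_n(\Theta)/R_n\le2 .
\]
The last inequality is strict if $p\le2$ or $q>2$.
\end{corollary}

\textbf{Proof.} First, $b$ is weakly continuous. Indeed
$b(\nu)=1-\int g'^2/g$ with $g=\nu*\phi$. Under weak convergence, $g$ and
$g'$ converge pointwise and $g$ converges in $L^1$, while
$\int(g'/g)^4g\le Ez^4=3$ gives uniform integrability. The same formula
shows that $b<1$.

It suffices to consider subsequences satisfying (\ref{phase}). Let $F$ be
the set of sequences $(\omega_i)_{i\in\mathbb Z}$ of probability measures
with $\|(2^{i(s+1/2)}|\omega_i|_p)_i\|_q\le c$. It is compact in the
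product of the weak topologies. By the calculation that gave (\ref{tail}),
the series $\Sigma_S=\sum_i2^iS(\omega_i)$ and
$\Sigma_b=\sum_i2^ib(\omega_i)$ converge uniformly on $F$, so they are
continuous. We have
\[
n\rho_n(\Theta)/N\to\max_F\Sigma_S,\qquad nR_n/N\to\max_F\Sigma_b>0 .
\]
The upper bounds follow by taking weak limits in (\ref{rho}) and
(\ref{ideal}). The lower bounds follow by clipping, contracting and
sampling as in the proof of Theorem~\ref{lower}, because the sampled
empirical distributions converge weakly.

A maximizer of $\Sigma_b$ has a component $\nu$ that is not a point mass.
Suppose $S(\nu)=b(\nu)$. By Lemma~\ref{cont} and (\ref{decomp}), some
$\pi$ has $\pi(\cdot|y)=\delta_{\mu_\nu(y)}$ for almost all $y$. Then
$\pi$ is a point mass and $\mu_\nu$ is constant, which is false. Hence
$\max\Sigma_S>\max\Sigma_b$. The bound $2$ follows from $S\le2b$.

Now suppose $\max\Sigma_S=2\max\Sigma_b$. A maximizer $(\omega_i)$ of
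$\Sigma_S$ then also maximizes $\Sigma_b$, and $S(\omega_i)=2b(\omega_i)$
for every $i$. In particular $\omega_i$ maximizes $b$ on
$\{|\nu|_p\le\tau_i\}$, where $\tau_i=|\omega_i|_p$. In the first two
cases below, fix a component $\nu=\omega_i$ with $\tau=\tau_i>0$.

Case 1: $p<2$. Put $R(t)=E(\mu_\nu(t+z)-t)^2$ and $V(t)=Ev_\nu(t+z)$. The
prior $\pi=\nu$ minimizes $r(\pi,\nu)$. For a Borel set $H$, differentiate
(\ref{decomp}) along $\pi=(1+x1_H)\nu$ at $x=0$. This is allowed because,
for $|x|\le1/2$, the derivative of the inner integral is bounded by
$Cv_\nu(y)$. We get $\int_H(R-V)\,d\nu=0$, so $R=V$ $\nu$-almost
everywhere. Stein's identity gives
\[
V(t)=E\{(\mu_\nu(t+z)-t)z\}\le R(t)^{1/2}.
\]
Therefore $R\le1$ $\nu$-almost everywhere.

On the other hand $b$ is concave, so $\nu$ maximizes
$b(\cdot)-\lambda|\cdot|_p^p$ for some $\lambda\ge0$. If $R_x$ is the risk
function of the Bayes rule for $(1-x)\nu+x\delta_t$, the Bayes risk of
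that mixture is at least $(1-x)b(\nu)+xR_x(t)$. Letting $x\downarrow0$ and
using Fatou's lemma, we obtain
\[
R(t)\le b(\nu)+\lambda(|t|^p-\tau^p)\quad\text{for all }t.
\]
Both sides have the same $\nu$-integral, so equality holds $\nu$-almost
everywhere. Every estimator of a normal mean has maximal risk at least
$1>b(\nu)$, so $\lambda>0$. The support of $\nu$ is unbounded, since
otherwise $R(t)$ would grow like $t^2$. Thus $R>1$ on a set of positive
$\nu$-measure, a contradiction.

Case 2: $p=2$. Here $b(\nu)\ge b(N(0,\tau^2))=\tau^2/(1+\tau^2)$. A
centered normal prior with posterior mean $xy$, $0\le x<1$, has
$r(\pi,\nu)=(1-x)^2\tau^2+x^2+x$. At $x=\tau^2/(1+\tau^2)$ this expression
equals $2\tau^2/(1+\tau^2)$ and has derivative $1$. So $S(\nu)<2b(\nu)$, a
contradiction.

Case 3: $p>2$ and $q>2$. The uniform law on $\{-\tau,\tau\}$ has Bayes
risk $\tau^2(1+o(1))$ as $\tau\to0$, whereas
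$S(\omega_i)\le r(\delta_0,\omega_i)\le\tau_i^2$. Since $\tau_i\to0$ as
$i\to\infty$, the equalities $S(\omega_i)=2b(\omega_i)$ force $\tau_i=0$
for large $i$. Put the uniform law on $\{-\tau,\tau\}$ at one such level.
To remain in $F$, contract the other components by a factor
$1-O(\tau^q)$; no contraction is needed if $q=\infty$. Contraction by a
factor $x\le1$ multiplies $b$ by at least $x^2$, because additional noise
cannot reduce the Bayes risk. The gain in $\Sigma_b$ is of order $\tau^2$
and the loss is $o(\tau^2)$. This contradicts maximality. $\quad\Box$

\medskip
Whenever the last inequality of Corollary~\ref{compare} is strict, the
next result shows that a prior cannot have both the optimal radius and an
asymptotically minimax posterior mean.

\begin{theorem}\label{mean}
Let $\Theta$ be a Besov ball, and let $\Pi_n$ be nonrandom priors on
$\ell_2$ whose coordinatewise posterior means have maximal risk
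$(1+o(1))R_n$ on $\Theta$. If
\[
\sup_{\beta^0\in\Theta}E\,\Pi_n\big(\|\beta-\beta^0\|_2^2>MR_n\bigm|X\big)
\to0,
\]
then $M\ge2$.
\end{theorem}

\textbf{Proof.} Since $\Theta$ is compact, $R_n$ is the supremum of the
Bayes risks of distributions on $\Theta$, by the minimax theorem. Draw
$\theta$ from a distribution on $\sqrt n\,\Theta$ with Bayes risk at least
$nR_n-1$. Put $\mu=E(\theta|Y)$ and $\xi=\mu-\theta=z-E(z|Y)$. Let $I$ be
an independent index, uniform over the $d\asymp N$ coordinates with
$j\le J+K$. Then $E\xi_Iz_I=E\xi_I^2$ and $E\xi_I^4\le48$. On the
remaining levels the posterior means of the priors $\sigma_{l_j}$ have
total risk at most $\zeta_KN$, by (\ref{tail}). Hence
\[
d\,E\xi_I^2\ge nR_n-1-\zeta_KN .
\]

For large $n$ the ball $\{a:\|a-\theta\|_2^2\le MnR_n\}$ has positive
prior mass. Let $\tilde a$ be the mean of the posterior conditioned on
this ball, and put $\Delta=\tilde a_I-\mu_I$. Then $E\Delta^2=O(1)$. For
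fixed $\theta$, $\tilde a$ is the posterior mean of the conditioned prior.
Stein's identity for the corresponding posterior variance gives
\begin{align*}
MnR_n&\ge d\,E\{(\tilde a_I-\theta_I)^2+(\tilde a_I-\theta_I)z_I\}\\
&\ge2d\,E\xi_I^2+d\,E\{\Delta(2\xi_I+z_I)\}.
\end{align*}

Let $\bar a$ be the unconditioned posterior mean, $v_I$ the posterior
variance of $a_I$, and $\alpha$ the posterior mass outside the ball. We
have $E\|\bar a-\mu\|_2^2=E\|\bar a-\theta\|_2^2-E\|\xi\|_2^2=o(N)$, so
$\bar a_I-\mu_I\to0$ in probability. Also
$Ev_I=E(\bar a_I-\theta_I)z_I=O(1)$ and $\alpha\to0$ in probability. By
the Cauchy--Schwarz inequality,
\[
|\tilde a_I-\bar a_I|\le(\alpha v_I)^{1/2}/(1-\alpha)\to0
\quad\text{in probability}.
\]
Thus $\Delta(2\xi_I+z_I)\to0$ in probability. This product is bounded in
$L^{4/3}$, so its expectation tends to zero. We conclude that
$MnR_n\ge2nR_n-2\zeta_KN-o(N)$, and letting $K\to\infty$ gives $M\ge2$.
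$\quad\Box$

\section{Discussion}\label{sec:disc}

The theorem of \citet{lian} has a logarithmic factor, a suboptimal
exponent for $p<2$, a prior tuned to $s$ and $p$, and an unspecified
constant. The work cited in the introduction removed the first three.
Theorems~\ref{upper} and~\ref{lower} determine the constant on every Besov
ball, for the class of all Bayes and levelwise empirical Bayes posteriors,
and show that adaptation costs nothing in this class. The constant is
given by the variational formula (\ref{rho}). Like the minimax constant,
it refers to the sequence norm that defines the ball.

Some questions are not settled here. The lower bound holds for every
prior, but the priors that attain it are either chosen from the data or
randomized. We have not shown that the randomization in
Theorem~\ref{random} can be removed. The obstacle is that $r(\pi,\nu)$
need not be convex in $\pi$. For $q<p$ we have attained the bound only by
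empirical Bayes. We also do not know whether the upper bound in
Corollary~\ref{compare} is strict when $q\le2<p$. Finally, the sets
$\mathcal C_j$ were chosen to keep the proofs short, and the results
concern the distance of the posterior from the truth, not the coverage of
credible sets.

\end{document}
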